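\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Tbar}{{\overline{T}}}
\newcommand{\xbar}{{\overline{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Proximal Splitting for Fr\'echet Means Can Fail to Converge in
$2$-Uniformly Convex Metric Spaces with Any Constant $c<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the accuracy that $2$-uniform convexity alone
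guarantees for cyclic proximal iterations applied to Fr\'echet means. In every
$2$-uniformly convex space with constant $c$, the iteration with constant parameters for
data of diameter $D$ asymptotically oscillates by at most $\frac52(2-c)D$. For every $c<2$
we construct such a space, a compact domain in a smooth four-dimensional Finsler manifold,
and three data points for which it does oscillate by a fixed multiple of $(2-c)D$. This
happens from almost every initial point, for every step parameter in $(0,1/2]$, and also
for vanishing, nonsummable parameters. Nonsmooth variants give arbitrarily slow
convergence, positive topological entropy and, in infinite dimensions, a complete bounded
space on which the cyclic mapping has no fixed point. No upper curvature bound is imposed.
\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:}
Primary 47H09, 47H10, 53C60; Secondary 90C25, 49M27, 51F99.}

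\section{Motivation}
Given points $a_1,\dots,a_m$ in a $2$-uniformly convex metric space $(G,d)$, their
\emph{Fr\'echet mean} is the solution $\xbar$ of
\begin{equation}\label{e:mean}
 \min_{x\in G}\ \sum_{j=1}^m d(x,a_j)^2 .
\end{equation}
A proximal step for one summand moves the current point a fraction $\tau$ of the way
along the geodesic to $a_j$. Splitting algorithms repeat this operation, visiting the data
in turn or at random.

With vanishing step parameters these algorithms converge to $\xbar$ in Hadamard spaces
\cite{Sturm,Bacak,LimPal} and in CAT($\kappa$) spaces of small diameter \cite{OhtaPal};
see \cite{BBS} for recent work on iterated barycenters under an upper curvature bound.
Constant parameters are the subject of Luke and Mirhashemi \cite{LM}. Extending
\cite{BLL,LauLuk}, they state rates of convergence to a fixed point in $p$-uniformly
convex spaces with constant $c\in(3/2,2]$ \cite[Theorem 3.3]{LM}. They assume existence of
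fixed points, an error bound, and compatibility inequalities for compositions and
relaxations \cite[Assumptions 2.5, 3.1 and 3.2]{LM}. For problem \eqref{e:mean} they expect
these hypotheses to be superfluous in Hadamard spaces and in small CAT($\kappa$) spaces.

Their estimates see the geometry through the constant $c$, and the violations of firm
nonexpansiveness vanish as $c\to2$. So one may ask whether, at least for \eqref{e:mean},
the hypotheses can be dropped as soon as $c$ is close to $2$. The standard examples all
suggest so. A step toward $a_j$ is a contraction with factor $1-\tau$ in normed spaces and
in CAT($0$) spaces, and it is still a strict contraction in CAT($\kappa$) spaces of diameter
less than $\pi/(2\sqrt\kappa)$ \cite{Piatek}. We show that the answer is nevertheless
negative for every $c<2$.

The closest negative results we know concern other objective functions. Lytchak and
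Petrunin \cite{LytPet} found three convex sets in a Hadamard space for which cyclic
projections are not asymptotically regular. We share with their example the idea that a
trip around a triangle can produce a rotation in transversal directions. Ohta and Sturm
\cite{OhtaSturm} showed that gradient flows of convex functions on normed spaces need not
be contractive. By the contraction property just mentioned, neither setting can contain a
counterexample for \eqref{e:mean} with constant parameters. Uniform convexity of Finsler
manifolds under curvature hypotheses was studied by Ohta \cite{Ohta}; we verify it directly.

\subsection{Contribution and Outline}
Our main result, Theorem \ref{t:main}, constructs for each $c<2$ a $2$-uniformly convex
space with three data points in which the iterates follow a prescribed vector field on a
ball of radius proportional to $2-c$. The field must be smooth, bounded together with its
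first two derivatives, and point inward outside the ball. The algorithm must give each data
point a weight bounded away from zero. The field is followed exactly for a nonsmooth metric,
and to any given tolerance for a smooth Finsler metric. Corollary \ref{c:main} derives the
examples listed in the abstract.

Theorem \ref{t:upper} shows that the radius has the largest possible order: in every
$2$-uniformly convex space the iteration contracts distances down to a floor of order $2-c$.
The relaxation inequality of \cite[Lemma 4.3]{LM} gives a floor of order $\sqrt{2-c}$.

We treat only $p=2$. Our spaces do not come with an upper curvature bound, so they do not
contradict the conjectures in \cite{LM}. They show that those conjectures cannot be
extended to, or deduced from, uniform convexity. Definitions are in Section \ref{s:fund},
statements in Section \ref{s:main} and proofs in Section \ref{s:proofs}.
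Section \ref{s:app} specializes the results to the usual algorithms.

\section{Fundamentals}\label{s:fund}

\subsection{Uniformly Convex Metric Spaces}
In a uniquely geodesic space, $(1-\tau)x\oplus\tau y$ is the point of the geodesic from $x$
to $y$ at distance $\tau d(x,y)$ from $x$. The space is \emph{$2$-uniformly convex with
constant $c\in(0,2]$} if, for all $a,x,y\in G$ and $\tau\in[0,1]$,
\begin{equation}\label{e:uc}
 d(a,(1-\tau)x\oplus\tau y)^2\le(1-\tau)d(a,x)^2+\tau d(a,y)^2-\tfrac c2\tau(1-\tau)d(x,y)^2.
\end{equation}
The case $c=2$ is that of CAT($0$) spaces. Throughout, $\delta:=1-c/2$.

We need the standard variance inequality (see \cite{Sturm,Kuwae}). If $f$ is a convex
combination of squared distance functions and $x^*$ minimizes $f$, then
\begin{equation}\label{e:var}
 f(x)\ge f(x^*)+\tfrac c2\,d(x,x^*)^2\qquad\forall x\in G .
\end{equation}
To see this, apply \eqref{e:uc} along the geodesic from $x^*$ to $x$, divide by $\tau$ and
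let $\tau\searrow0$.

\subsection{Splitting Iterations}
A \emph{schedule} is a sequence of indices $j_k\in\{1,\dots,m\}$ and parameters
$\tau_k\in(0,1)$ with $\sum_k\tau_k=\infty$. From $x^0\in G$ it generates the iterates
\begin{equation}\label{e:iter}
 x^{k+1}=(1-\tau_k)x^k\oplus\tau_k a_{j_k}\qquad(k=0,1,\dots).
\end{equation}
The prox mapping of $\frac12d(\cdot,a_j)^2$ with parameter $\lambda$ is such a step with
$\tau=\lambda/(1+\lambda)$ \cite[Proposition 4.13]{LM}, and relaxation only decreases
$\tau$. For problem \eqref{e:mean}, therefore, the algorithms of \cite{LM} iterate a
\emph{cyclic mapping}
\begin{equation}\label{e:Tbar}
 \Tbar=T_m\circ\dots\circ T_1,\qquad T_j(x)=(1-\bar\tau_j)x\oplus\bar\tau_ja_j,\quad
 \bar\tau_j\in(0,1).
\end{equation}
This corresponds to a periodic schedule, with $\Tbar^nx^0=x^{mn}$. A \emph{sweep schedule}
visits the data cyclically and uses a single parameter within each sweep of $m$ steps. The
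parameter may change between sweeps.

\begin{definition}[balanced schedules]
Let $m=3$ and $\beta\in(0,1/3)$. The \emph{weights} of a schedule are the probability
vectors
\[
 \omega^0=(\tfrac13,\tfrac13,\tfrac13),\qquad
 \omega^{k+1}=(1-\tau_k)\omega^k+\tau_k\mathbf e_{j_k},
\]
where $\mathbf e_j$ are the coordinate vectors. The schedule is \emph{$\beta$-balanced} if
$\min_j\omega^k_j\ge\beta$ for all $k$, and \emph{eventually $\beta$-balanced} if this
holds for all large $k$. A cyclic mapping is $\beta$-balanced if its schedule is.
\end{definition}

\begin{lemma}[the usual schedules are balanced]\label{l:bal}
Let $m=3$. Every cyclic mapping is $\beta$-balanced for some $\beta>0$. Every sweep
schedule with parameters in $(0,1/2]$ is $\frac1{28}$-balanced.
\end{lemma}
\begin{proof}
In the first case $\omega^k_j\ge\min\{\frac13,\bar\tau_j\}\prod_i(1-\bar\tau_i)$. In the
second, a sweep with parameter $\tau$ replaces $\omega$ by a convex combination of $\omega$
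and the probability vector proportional to $((1-\tau)^2,1-\tau,1)$. The entries of that
vector are at least $1/7$, so the weights are at least $1/7$ between sweeps. The next two
steps reduce a weight by a factor of at most $4$.
\end{proof}

\subsection{The Model Space}
Let $Z$ be a separable real Hilbert space and $X:=\Cbb\times Z$, with Hilbert norm
$|\cdot|$. We write points as $x=(u,z)$ and velocities as $v=(\xi,\zeta)$. The data in all
examples are
\begin{equation}\label{e:data}
 a_j=(b_j,0),\qquad b_j=e^{2\pi ij/3}\qquad(j=1,2,3).
\end{equation}
A $C^\infty$ vector field $W:Z\to Z$ is called \emph{confining} if $W$, $DW$ and $D^2W$ are
bounded and $\sup_{|y|\ge1}\ip{W(y)}{y}<0$. A \emph{smooth Finsler metric} on $X$ is a family
of norms $F(x,\cdot)$ such that $F^2$ is $C^\infty$ for $v\ne0$ and has positive definite
Hessian in $v$.

\section{Main Results}\label{s:main}
We first state what holds in every space. Neither fixed points nor error bounds are assumed.

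\begin{theorem}[convergence up to a floor]\label{t:upper}
Let $(G,d)$ be $2$-uniformly convex with constant $c\in(0,2]$, let $a_1,\dots,a_m\in G$, and
let $D:=\max_{i,j}d(a_i,a_j)$.
\begin{enumerate}[(i)]
\item (arbitrary schedules). If $x^0$ and $y^0$ lie within distance $R\ge D$ of every data
point, then their iterates under a common schedule satisfy
\[
 d(x^k,y^k)\le d(x^0,y^0)\prod_{i<k}(1-\tau_i)+\tfrac52(2-c)R .
\]
\item (constant parameters). For every cyclic mapping $\Tbar$ and all $x,y\in G$,
\[
 \limsup_{n,n'\to\infty}d(\Tbar^nx,\Tbar^{n'}y)\le\tfrac52(2-c)D .
\]
\item (vanishing parameters). If $\xbar$ solves \eqref{e:mean}, then every sweep schedule
with $\tau_k\to0$ gives $\limsup_kd(x^k,\xbar)\le\frac52(2-c)D$.
\end{enumerate}
\end{theorem}

Below this floor the dynamics can be prescribed.

\begin{theorem}[prescribed dynamics]\label{t:main}
For every $\beta\in(0,1/3)$ there is $K=K(\beta)>0$ with the following property. Let
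$c\in(0,2)$ and $r:=K(2-c)$, let $W$ be a confining field on $Z$, and let
$\varepsilon\ge0$. Then there are a closed bounded convex set $G\subset X$ containing the
unit ball, a metric $d$ on $G$, and a number $h>0$ such that the following hold for the
data \eqref{e:data}.
\begin{enumerate}[(i)]
\item (geometry). The space $(G,d)$ is complete and $2$-uniformly convex with constant $c$,
and $|x-x'|\le d(x,x')\le(3-c)|x-x'|$. If $\varepsilon>0$, then $d$ is the distance of a
smooth Finsler metric.
\item (dynamics). Let $x^k=(u^k,z^k)$ be generated from any $x^0\in G$ by any eventually
$\beta$-balanced schedule. There are an index $k_0$, times $0=s_{k_0}<s_{k_0+1}<\cdots$ and
a Lipschitz curve $y:[0,\infty)\to Z$ with $|y|\le1$ such that
\begin{gather}
 |y'-W(y)|\le\varepsilon\,(|y|+|W(0)|)\quad\text{almost everywhere},\label{e:ode}\\
 z^k=r\,y(s_k),\qquad h\tau_k\le s_{k+1}-s_k\le\tau_k/12\qquad(k\ge k_0).\label{e:sample}
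\end{gather}
\item (initial phase). Let the schedule be $\beta$-balanced. If $u^0=0$ and $|z^0|\le r$,
one can take $k_0=0$. If $z^0=0$, one can choose $k_0$ so that $|y(0)|\le1/8$.
\item (invariant plane). If $W(0)=0$, then $d$ is the Euclidean distance on
$G\cap\{z=0\}$, the Fr\'echet mean is the origin, and $z^0\ne0$ implies $z^k\neq0$ for all $k$.
\end{enumerate}
\end{theorem}

The constant $K$ does not depend on $Z$, $W$ or $\varepsilon$, and the space does not depend
on the schedule. If $\dim Z<\infty$, then $G$ is compact.

\begin{corollary}[failure of convergence, rates and existence]\label{c:main}
Let $\beta\in(0,1/3)$, $c\in(0,2)$ and $r=K(\beta)(2-c)$. For each of the following
statements there is a complete bounded $2$-uniformly convex space with constant $c$, with
three data points, in which it holds. Here $\Tbar$ is an arbitrary $\beta$-balanced cyclic
mapping.
\begin{enumerate}[(i)]
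\item (divergence from almost every point). The space is a compact convex body in $\Rbb^4$
with a smooth Finsler metric, and $D=\sqrt3$. For every $x^0$ outside a fixed
two-dimensional plane and every eventually $\beta$-balanced schedule,
\begin{equation}\label{e:osc}
 \limsup_{n,n'\to\infty}d(x^{3n},x^{3n'})\ge r/8
\end{equation}
and $\liminf_kd(x^k,\xbar)\ge r/8$. The mapping $\Tbar$ has exactly one fixed point, and
$\liminf_nd(\Tbar^{n+1}x^0,\Tbar^nx^0)>0$ for all these $x^0$.
\item (divergence from the data). The space is a compact convex body in $\Rbb^4$ with a
smooth Finsler metric, and \eqref{e:osc} holds for every $\beta$-balanced schedule started
at a data point.
\item (no rate). Let a positive sequence $\rho_n\to0$ be given in advance. The space is a
compact convex body in $\Rbb^3$ and all orbits of $\Tbar$ converge to one point $x^*$, but
for every $x^0$ outside a fixed plane, $d(\Tbar^nx^0,x^*)\ge\rho_n$ for all large $n$.
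\item (chaos). The space is compact and $\Tbar$ has positive topological entropy.
\item (no fixed points). The space is infinite-dimensional, $\Tbar$ has no fixed point, and
no eventually $\beta$-balanced schedule generates a convergent sequence from any initial
point.
\end{enumerate}
\end{corollary}

\section{Proofs of the Main Results}\label{s:proofs}
The upper bound rests on a sharpened form of \eqref{e:uc}, which we prove first. We then
construct the metric, verify its uniform convexity, and describe the geodesics that end at
the data. The last subsection assembles these facts.

\subsection{Thin Triangles}
The error in \eqref{e:uc}, compared with the CAT($0$) inequality, is quadratic in the length
of the geodesic. Near the geodesic it is in fact much smaller.

\begin{lemma}[comparison with a mixed error term]\label{l:mixed}
Let $(G,d)$ be $2$-uniformly convex with constant $c$, let $x,a,y\in G$, and put
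$x_\tau=(1-\tau)x\oplus\tau a$. Then
\begin{equation}\label{e:mixed}
 d(x_\tau,y)^2\le(1-\tau)d(x,y)^2+\tau d(a,y)^2-\tau(1-\tau)d(x,a)^2
 +5\delta\tau\,d(x,a)\,d(x_\tau,y).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $l:=d(x,a)>0$ and $\tau\in(0,1)$. For $s\in[0,l]$ put $g(s)=d(x_{s/l},y)$ and
\[
 H(s)=g(s)^2-(1-\tfrac sl)g(0)^2-\tfrac sl g(l)^2+s(l-s).
\]
We must show $H(s)\le5\delta s\,g(s)$. Clearly $H(0)=H(l)=0$, and $H(s)+\delta s^2$ is convex
by \eqref{e:uc}. By the triangle inequality, $x_{s/l}$ minimizes
$(1-\frac sl)d(\cdot,x)^2+\frac sl d(\cdot,a)^2$, with value $s(l-s)$. Hence \eqref{e:var}
gives
\[
 H(s)\le\delta\,g(s)^2\qquad\forall s\in[0,l].
\]
Fix $s\in(0,l)$ and let $s'=\min\{s+g(s),l\}$. Convexity on $[0,s']$ yields
\[
 H(s)\le\frac s{s'}H(s')+\delta s(s'-s)\le\frac s{s'}H(s')+\delta s\,g(s).
\]
If $s'=l$ the first term vanishes. Otherwise $s'\ge g(s)$ and $g(s')\le2g(s)$, so the first
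term is at most $4\delta s\,g(s)$.
\end{proof}

\begin{proposition}[steps are contractions up to an additive error]\label{p:contr}
In the setting of Lemma \ref{l:mixed}, put $y_\tau=(1-\tau)y\oplus\tau a$. For $\tau\in(0,1)$,
\[
 d(x_\tau,y_\tau)\le(1-\tau)d(x,y)+\tfrac52\delta\tau\,\big(d(x,a)+d(y,a)\big).
\]
\end{proposition}
\begin{proof}
Let $A=d(x,a)$ and $B=d(y,a)$. Two applications of \eqref{e:mixed} give
\begin{align*}
 d(x_\tau,y_\tau)^2&\le(1-\tau)d(x,y_\tau)^2+\tau(1-\tau)^2B^2-\tau(1-\tau)A^2
   +5\delta\tau A\,d(x_\tau,y_\tau),\\
 d(x,y_\tau)^2&\le(1-\tau)d(x,y)^2+\tau A^2-\tau(1-\tau)B^2+5\delta\tau B\,d(x,y_\tau).
\end{align*}
On substituting the second into the first, the terms in $A^2$ and $B^2$ cancel:
\begin{equation}\label{e:two}
 d(x_\tau,y_\tau)^2\le(1-\tau)^2d(x,y)^2+5\delta\tau\big(A\,d(x_\tau,y_\tau)+B\,d(x,y_\tau)\big).
\end{equation}
Let $g(t)=d(x_{1-e^{-t}},y_{1-e^{-t}})$, a Lipschitz function of $t\ge0$. Apply
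\eqref{e:two} to the two points reached at time $t$ and let $\tau\searrow0$. This gives
\[
 g'(t)\le-g(t)+\tfrac52\delta e^{-t}(A+B)
\]
almost everywhere on $\{g>0\}$. The inequality also holds almost everywhere on $\{g=0\}$,
where $g'=0$. Hence $g(t)\le e^{-t}g(0)+\frac52\delta te^{-t}(A+B)$, and
$te^{-t}\le1-e^{-t}$ finishes the proof.
\end{proof}

\subsection{A Finsler Metric with Dry Friction}
The metric charges a small extra cost for motion in $Z$ that deviates from a prescribed
drift. The cost is essentially linear in the deviation, like dry friction, and it is
switched off near the data. A geodesic heading for $a_j$ therefore postpones any small
correction in $Z$ until it is close to $a_j$. The algorithm never uses that part of the
geodesic, and sees only the drift. Penalizing transversal velocities is a familiar device
in sub-Riemannian geometry \cite{Mont}. Here a small coefficient suffices because the
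penalty is linear.

Fix $\beta$. For $t>0$ let $\Delta_t\subset\Cbb$ be the set of points whose barycentric
coordinates with respect to $b_1,b_2,b_3$ are all at least $t$. Choose a smooth function
$\chi:\Cbb\to[0,1]$ that equals $1$ on $\Delta_{\beta/4}$ and is supported in
$\Delta_{\beta/8}$. Choose $\ell\in(0,1)$ so that $\chi$ vanishes within distance $4\ell$ of
each $b_j$.

\emph{From now on, $C$ and the constants in $O(\cdot)$ depend only on $\beta$, and $\mu>0$
lies below a threshold that depends only on $\beta$.} Let $\nu\in[0,1]$, and let
$V:Z\to Z$ be a smooth field with
\begin{equation}\label{e:V}
 |V|,\ \|DV\|,\ \|D^2V\|\le\mu^2 .
\end{equation}
For $x=(u,z)$ and $v=(\xi,\zeta)\ne0$ define
\[
 \theta=\frac{\re(\xi^3)}{|v|^2},\qquad w=\zeta-\theta V(z),\qquad q=\frac w{|v|},\qquad
 S=\sqrt{|q|^2+\nu^2},\qquad\varphi(q)=S-\nu,
\]
and
\begin{equation}\label{e:L}
 L(x,v)=\tfrac12|v|^2+\mu\,\chi(u)\,|v|^2\varphi(q),\qquad L(x,0)=0 .
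\end{equation}
The cubic $\re(\xi^3)$ is odd, yet positive in all three directions $b_j$. The first
property makes the metric symmetric, and the second will make all three kinds of steps push
the same way along $V$.

The function $L$ is even and homogeneous of degree two in $v$. Since $|\theta|\le|v|$ and
$|q|\le2$, we have $|v|^2\le2L\le(1+4\mu)|v|^2$. Let $d(x,x')$ be the infimum of the lengths
$\int\sqrt{2L(\gamma,\gamma')}$ of Lipschitz curves from $x$ to $x'$. This is a metric on
$X$ with
\begin{equation}\label{e:bilip}
 |x-x'|\le d(x,x')\le(1+2\mu)|x-x'|.
\end{equation}
Put $G:=\{x:d(0,x)\le2\}$. By reparametrization and the Cauchy--Schwarz inequality,
$d(x,x')^2$ is the infimum of the energies $E(\gamma)=\int_0^12L(\gamma,\gamma')\,dt$.

\begin{lemma}[convexity of the energy]\label{l:energy}
If $d(x,x')\le5$, there is exactly one energy minimizer $\gamma:[0,1]\to X$ from $x$ to
$x'$. It is the unique constant speed geodesic between them, and $|\gamma'|\le d(x,x')$.
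Moreover, for $|a|,|x|,|x'|\le2$ and $t\in[0,1]$,
\begin{equation}\label{e:lin}
 d(a,(1-t)x+tx')^2\le(1-t)d(a,x)^2+t\,d(a,x')^2-(1-C\mu)t(1-t)|x-x'|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\varphi(q)=\max_{|g|\le1}\big(\ip gq-\nu(1-\sqrt{1-|g|^2})\big)$. Thus
$\chi|v|^2\varphi(q)$ is a supremum of functions
\[
 \chi(u)\Big(|v|\ip g\zeta-\frac{\re(\xi^3)}{|v|}\ip g{V(z)}-b|v|^2\Big),
 \qquad|g|\le1,\ 0\le b\le1 .
\]
Each is $C^1$ in $(x,v)$, with second derivatives bounded by $C$ for $0<|v|\le6$. Hence
$\chi|v|^2\varphi(q)+C(|x|^2+|v|^2)$ is convex on $\{|v|\le6\}$.

Let $\Gamma$ be the closed convex set in $H^1([0,1];X)$ of curves with $|\gamma'|\le6$. If
$\gamma_0,\gamma_1\in\Gamma$ have the same initial point, then
$\sup|\gamma_0-\gamma_1|\le\|\gamma_0'-\gamma_1'\|_{L^2}$, and so
\begin{equation}\label{e:Econv}
 E((1-t)\gamma_0+t\gamma_1)\le(1-t)E(\gamma_0)+tE(\gamma_1)
 -(1-C\mu)t(1-t)\|\gamma_0'-\gamma_1'\|_{L^2}^2 .
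\end{equation}
If $d(x,x')\le5$, almost shortest curves with constant speed belong to $\Gamma$. By
\eqref{e:Econv}, minimizing sequences in $\Gamma$ are Cauchy in $H^1$, and $E$ is continuous
on $\Gamma$. So a minimizer exists. Every minimizer has $2L(\gamma,\gamma')=d(x,x')^2$ almost
everywhere. It is therefore a geodesic, lies in $\Gamma$, and is unique by \eqref{e:Econv}.

If $x''$ is the point at time $t$ of any constant speed geodesic from $x$ to $x'$,
concatenating the minimizers from $x$ to $x''$ and from $x''$ to $x'$ gives a minimizer.
Hence $x''=\gamma(t)$. Finally, \eqref{e:lin} follows from \eqref{e:Econv} applied to the
minimizers from $a$ to $x$ and from $a$ to $x'$.
\end{proof}

Two observations will be used repeatedly.

First, let $\nu>0$. For $|v|=1$, the function $q$ and its first two derivatives in $(x,v)$
are $O(1)$. Also $|\nabla\varphi|\le1$, and $B:=\nabla^2\varphi(q)$ satisfies
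$0\le B\le I/S$. Consequently, uniformly in $\nu$,
\begin{equation}\label{e:derivs}
 L_x=O(\mu),\qquad L_{vv}=I+O(\mu)+\mu\chi\,q_v^*Bq_v,\qquad
 L_{vx}=O(\mu)+\mu\chi\,q_v^*Bq_x .
\end{equation}
In particular $L_{vv}\ge I/2$, so $\sqrt{2L}$ is a smooth Finsler metric and $L_v(x,\cdot)$
has a smooth inverse away from $0$. A nonconstant minimizer satisfies the Euler--Lagrange
equation $\frac d{dt}L_v=L_x$ in integrated form, and is therefore smooth.

Second, indicate the dependence on $\nu$ by a subscript. Then $E_\nu\le E_0$ for all curves,
and $E_0\le E_\nu+C\nu$ on $\Gamma$. Thus $G_0\subset G_\nu$, and for fixed endpoints in
$G_0$ the geodesics $\gamma_\nu$ form a minimizing family for $E_0$. By \eqref{e:Econv},
\begin{equation}\label{e:limit}
 \gamma_\nu\to\gamma_0\quad\text{in $H^1$, and hence uniformly, as }\nu\searrow0 .
\end{equation}

\begin{proposition}[uniform convexity]\label{p:uc}
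For every $\nu\in[0,1]$, the geodesic between $x,x'\in G$ satisfies
\begin{equation}\label{e:straight}
 |\gamma(t)-(1-t)x-tx'|\le C\mu\,t(1-t)|x-x'|^2 .
\end{equation}
If $\nu>0$, then $|\gamma''|\le C\mu|\gamma'|^2$. The set $G$ is convex in $X$, and $(G,d)$
is complete and $2$-uniformly convex with constant $2-C\mu$.
\end{proposition}
\begin{proof}
Let $\nu>0$. The Euler--Lagrange equation expresses $\gamma''$ as a function of
$(x,v)=(\gamma,\gamma')$ that is homogeneous of degree two in $v$. So it suffices to bound
it for $|v|=1$. By \eqref{e:derivs},
\[
 L_{vv}\gamma''=O(\mu)-\mu\chi\,q_v^*B\,q_xv,\qquad|q_xv|=|\theta\,DV(z)\zeta|\le\mu^2 .
\]
If $|q|\ge1/4$, then $\|B\|\le4$ and $\gamma''=O(\mu)$.

If $|q|<1/4$, then $B$ may be large, but it occurs on both sides of the equation. In this
case $|\zeta|\le1/2$, so the operator
\[
 q_\zeta=I-(\zeta-3\theta V)\ip\zeta\cdot
\]
on $Z$ has an inverse of norm at most $2$. Hence $q_xv=q_vY$ for some $Y\in\{0\}\times Z$
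with $|Y|\le2\mu^2$. The terms containing $B$ cancel in $L_{vv}(\gamma''+Y)$, which is
therefore $O(\mu)$. Again $\gamma''=O(\mu)$.

Integrating twice gives \eqref{e:straight} for $\nu>0$, and \eqref{e:limit} extends it to
$\nu=0$. For $a\in G$ the function $d(a,\cdot)^2$ is $C$-Lipschitz on $\{|x|\le6\}$.
Combining \eqref{e:straight}, \eqref{e:lin} and \eqref{e:bilip} gives \eqref{e:uc} with
constant $2-C\mu$. Taking $a=0$ in \eqref{e:uc} and \eqref{e:lin} shows that $G$ contains the
geodesics and the segments between its points. Completeness follows from \eqref{e:bilip}.
\end{proof}

\subsection{Geodesics to the Data}
Along a curve $(u(t),z(t))$ the definition of $w$ reads
\begin{equation}\label{e:z}
 z'=\theta\,V(z)+w .
\end{equation}
We call $w$ the \emph{slip}.

\begin{proposition}[sticking]\label{p:stick}
There are $\theta_0,K_1\in(0,1)$, depending only on $\beta$, such that the following holds
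with $r=K_1\mu$ for every $\nu\in[0,1]$. Let $\gamma=(u,z):[0,1]\to G$ be the geodesic from
a point of $G$ to some $a_j$. For almost every $t$ with $u(t)\in\Delta_{\beta/2}$:
\begin{enumerate}[(a)]
\item $\theta_0\le\theta\le4$;
\item if $|z|\ge r$, then $\ip wz\le0$;
\item if $|z|\le r$, then $|w|\le C\nu\mu^{-1}(|z|+|V(0)|)$.
\end{enumerate}
For all $t\in[0,1]$:
\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item $|z(t)-z(0)|\le Ct\,(|z(0)|+|V(0)|)$;
\item if $V(0)=0$, then $|z(t)|\ge(1-t)|z(0)|/C$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\gamma$ is not constant. We prove the statements for $\nu>0$ with some
room: for $u(t)\in\Delta_{\beta/4}$, with $|z|\ge r/2$ in (b) and $|z|\le2r$ in (c). The
case $\nu=0$ then follows from \eqref{e:limit}. Indeed, the velocities converge almost
everywhere along a subsequence, and $\theta$ and $w$ are continuous functions of $(x,v)$
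that do not involve $\nu$.

Since $|\gamma'|\le4$, we have $|\theta|\le4$, and $\chi(u(t))=0$ for $t\ge1-\ell$. In
particular $u(t)\in\Delta_{\beta/4}$ implies $1-t\ge\ell$.

Part (a). For $u$ in the open triangle, the arguments of $b_j-u$ and $b_j$ differ by less
than $\pi/6$. Since $b_j^3=1$, the function $\re((b_j-u)^3)$ has a positive minimum on
$\Delta_{\beta/4}$. By Proposition \ref{p:uc}, $u'(t)=(b_j-u(t))/(1-t)+O(\mu)$. Hence
$\re(u'(t)^3)\ge\re((b_j-u(t))^3)-C\mu$, and (a) follows because $|\gamma'|\le4$.

The remaining parts come from the momentum in $Z$. Differentiating \eqref{e:L}, with
$\nabla\varphi(q)=q/S$, gives
\[
 L_\zeta=\Lambda_0\zeta+\frac{\mu\chi}S\,w,\qquad
 L_z=-\theta\,\frac{\mu\chi}S\,DV(z)^*w,
\]
where
\[
 \Lambda_0=1+\mu\chi\Big(2\varphi(q)-\frac{\ip{\zeta-3\theta V}{q}}{|v|S}\Big)\in[\tfrac12,2].
\]
Put $\Lambda=\Lambda_0+\mu\chi/S$ and $P=\Lambda w$. Then $\Lambda\ge1/2$, and $\Lambda=1$
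wherever $\chi=0$. Equation \eqref{e:z} and the Euler--Lagrange equation become
\begin{equation}\label{e:system}
 z'=\frac P\Lambda+\theta V(z),\qquad z(1)=0,\qquad
 \Big|\frac d{dt}\big(P+\Lambda_0\theta V(z)\big)\Big|\le4\mu^2|P| .
\end{equation}
Let $M=\max_{[0,1]}|P|$ and $V_0=|V(0)|\le\mu^2$. Since $|V(z)|\le V_0+\mu^2|z|$, the first
two relations give
\begin{equation}\label{e:zbound}
 |z|,\ |z'|\le C(M+V_0),\qquad|V(z)|\le C(\mu^2M+V_0)\qquad\text{on }[0,1].
\end{equation}
The third then gives $|P(s)-P(t)|\le C(\mu^2M+V_0)$ for all $s,t$. Therefore
\begin{equation}\label{e:M}
 M\le2|P(t)|+CV_0\qquad\forall t\in[0,1].
\end{equation}
Integrating the first relation in \eqref{e:system} from $t<1$ to $1$, we obtain
\begin{equation}\label{e:key}
 -\frac{z(t)}{1-t}=\sigma(t)P(t)+O\big(\mu^2|P(t)|+V_0\big),\qquad
 \sigma(t):=\frac1{1-t}\int_t^1\frac{ds}{\Lambda(s)}\in[\ell,2].
\end{equation}
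The lower bound on $\sigma$ holds because $\Lambda=1$ on $[1-\ell,1]$. It follows that
\begin{equation}\label{e:P}
 |P(t)|\le C(|z(t)|+V_0)\qquad\text{whenever }1-t\ge\ell .
\end{equation}

Parts (d) and (e). Part (d) follows from \eqref{e:zbound} together with \eqref{e:M} and
\eqref{e:P} at $t=0$. If $V_0=0$, then \eqref{e:key}, \eqref{e:M} and \eqref{e:zbound} give
$|z(t)|/(1-t)\ge\ell|P(t)|/2\ge\ell M/4\ge|z(0)|/C$, which is (e).

Part (c). Let $u(t)\in\Delta_{\beta/4}$, so that $\chi=1$ and $|v|\ge\theta\ge\theta_0$. Then
$|P|\ge\mu|w|/S\ge\mu\theta_0|q|/S$. If $|z|\le2K_1\mu$, then \eqref{e:P} gives
\[
 |q|/S\le C(K_1+\mu),
\]
where $C$ does not depend on $K_1$. Fix $K_1$ so that $CK_1\le1/4$. For small $\mu$ we get
$|q|\le S/2$, and so $S\le2\nu$. Thus $|w|\le S|P|/\mu\le2\nu|P|/\mu$, and (c) follows from
\eqref{e:P}.

Part (b). By \eqref{e:key}, \eqref{e:P} and $|z|\le2$, we have
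$(1-t)\sigma\Lambda\,w=-z+O(\mu^2)$. For small $\mu$ the error is less than
$K_1\mu/2\le|z|$. Hence $\ip wz\le0$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\mathcal B_R$ be the set of points within distance $R$ of every $a_j$. By \eqref{e:uc},
\[
 d(x^{k+1},a_j)^2\le(1-\tau_k)d(x^k,a_j)^2+\tau_kD^2 .
\]
So $\mathcal B_R$ is invariant under every step when $R\ge D$, and every sequence of
iterates enters $\mathcal B_R$ when $R>D$. Note that $5\delta=\frac52(2-c)$.

Part (i). By Proposition \ref{p:contr},
$d(x^{k+1},y^{k+1})\le(1-\tau_k)d(x^k,y^k)+5\delta R\tau_k$. The claim follows by induction.

Part (ii). Fix $R>D$ and $N$. For large $n$ and $n'$, both $\Tbar^nx$ and $\Tbar^{n'}y$ lie
in $\Tbar^N(\mathcal B_R)$. By (i), this set has diameter at most
$2R\prod_j(1-\bar\tau_j)^N+5\delta R$. Let $N\to\infty$ and $R\searrow D$.

Part (iii). Fix $R>D$ and put $d_n=d(x^{mn},\xbar)$. Consider the sweep starting at
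$x^{mn}\in\mathcal B_R$, with parameter $\tau$. All its points are within $mR\tau$ of
$x^{mn}$. Summing \eqref{e:mixed} with $y=\xbar$ over the sweep gives
\[
 d_{n+1}^2\le(1-m\tau)d_n^2-\tau\sum_j\big(d(x^{mn},a_j)^2-d(\xbar,a_j)^2\big)
 +5m\tau\delta R\,d_n+C'\tau^2,
\]
with $C'$ independent of $n$. The sum is nonnegative, and
$5\delta Rd_n\le\frac12d_n^2+\frac12(5\delta R)^2$. So
\[
 d_{n+1}^2\le(1-\tfrac{m\tau}2)d_n^2+\tfrac{m\tau}2(5\delta R)^2+C'\tau^2 .
\]
The parameters tend to zero and are not summable, so $\limsup d_n\le5\delta R$. The same
bound holds for the intermediate iterates. Let $R\searrow D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\mu=\mu_0(2-c)$ with $\mu_0=\mu_0(\beta)\le1/2$ so small that $2\mu_0$ lies below all
thresholds and the constant in Proposition \ref{p:uc} is at least $c$. Let $K=K_1\mu_0$, so
that $r=K_1\mu$. Define
\[
 V(z)=\eta\,r\,W(z/r),
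\]
with $\eta\in(0,1/48]$ small enough for \eqref{e:V}. If $\varepsilon=0$ take $\nu=0$.
Otherwise take $\nu>0$ small, as specified below.

Part (i) is Proposition \ref{p:uc} together with \eqref{e:bilip} and \eqref{e:derivs}.

Part (ii). Let $t_k=\sum_{i<k}\tau_i$. Let $(u(t),z(t))$, $t\ge0$, be the path that on
$[t_k,t_{k+1}]$ runs through the part $[0,\tau_k]$ of the geodesic from $x^k$ to $a_{j_k}$.
Let $\hat u(t)$ be the piecewise affine path with $\hat u(t_k)=\sum_j\omega^k_jb_j$, so that
$\hat u(0)=0$. By \eqref{e:straight}, for $t\in[0,\tau_k]$,
\[
 |(u-\hat u)(t_k+t)|\le(1-t)|(u-\hat u)(t_k)|+C\mu t .
\]
By induction,
\begin{equation}\label{e:track}
 |u(t)-\hat u(t)|\le e^{-t}|u^0|+C\mu\le e^{-t}|u^0|+\beta/4 .
\end{equation}
Barycentric coordinates are $1$-Lipschitz, and $\hat u(t)\in\Delta_\beta$ for large $t$.
Hence $u(t)\in\Delta_{\beta/2}$ for large $t$, and Proposition \ref{p:stick}(a)--(c) apply
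from then on. Whenever $|z|\ge r$, equation \eqref{e:z} gives
\[
 \tfrac12(|z|^2)'\le\theta\ip{V(z)}z\le\theta_0\eta r^2\sup_{|y|\ge1}\ip{W(y)}y<0 .
\]
So $z$ enters the ball $\{|z|\le r\}$ in finite time and stays there.

Let $k_0$ be any index such that $|z^{k_0}|\le r$ and $u(t)\in\Delta_{\beta/2}$ for
$t\ge t_{k_0}$. Introduce the new time $s=\eta\int_{t_{k_0}}^t\theta$, let $s_k$ correspond to
$t_k$, and put $y(s)=z(t)/r$. Proposition \ref{p:stick}(a) gives \eqref{e:sample} with
$h=\eta\theta_0$. By \eqref{e:z} and Proposition \ref{p:stick}(c),
\[
 |y'-W(y)|=\frac{|w|}{\eta r\theta}\le\frac{C\nu}{\mu\eta}\,(|y|+|W(0)|).
\]
This is \eqref{e:ode} once $\nu\le\varepsilon\mu\eta/C$.

Part (iii). Now $\hat u(t)\in\Delta_\beta$ for all $t$. If $u^0=0$, then \eqref{e:track}
gives $u(t)\in\Delta_{\beta/2}$ for all $t$, so $k_0=0$ is allowed when $|z^0|\le r$. For
general $u^0$ we have $u(t)\in\Delta_{\beta/2}$ for $t\ge t_*:=\log(8/\beta)$. Let $k_0$ be
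the first index with $t_{k_0}\ge t_*$. If $z^0=0$, then Proposition \ref{p:stick}(d) gives
\[
 |z^{k_0}|\le|V(0)|\prod_{k<k_0}(1+C\tau_k)\le\mu^2e^{C(t_*+1)}\le r/8
\]
for small $\mu$.

Part (iv). If $V(0)=0$, then $q=0$ along segments in the plane $\{z=0\}$. By
\eqref{e:bilip} these segments are geodesics and have their Euclidean length. Moreover
$\sum_jd(x,a_j)^2\ge\sum_j|x-a_j|^2=3+3|x|^2$, with equality at $x=0$. The last assertion
follows from Proposition \ref{p:stick}(e), since $\tau_k<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
We apply Theorem \ref{t:main} to suitable fields. By \eqref{e:sample}, $s_k\to\infty$ and
three steps advance $s$ by at most $1/4$. One application of $\Tbar$ advances $s$ by at
least $h':=h\sum_j\bar\tau_j$. When $G$ is compact, $\Tbar$ is continuous because geodesics
are unique. When $W(0)=0$, the restriction of $\Tbar$ to $G\cap\{z=0\}$ is an affine
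contraction, whose fixed point we call $x^*$.

Parts (i) and (ii). Take $Z=\Cbb$ and $\varepsilon=1/80$. Put $\tilde y=y$ for (i),
$\tilde y=y-1/4$ for (ii), and
\[
 W(y)=\frac{(1-16|\tilde y|^2+i)\,\tilde y}{1+|y|^4}.
\]
For $|y|\ge1$ we have $1-16|\tilde y|^2\le-8|y|^2$, $\ip{\tilde y}y\ge\frac34|y|^2$ and
$\ip{i\tilde y}y\le|y|/4$. So $\ip{W(y)}y\le-2$ there, and $W$ is confining.

Let $y(s)$ be the curve from the theorem. Wherever $\tilde y\ne0$ and
$|y'-W(y)|\le|\tilde y|/4$, the bound $|y|\le1$ gives
\begin{equation}\label{e:polar}
 \tfrac14\le(\arg\tilde y)'\le\tfrac54,\qquad\text{and}\qquad
 |\tilde y|'\ge\tfrac18|\tilde y|\quad\text{if }|\tilde y|\le\tfrac18 .
\end{equation}
In (i) let $z^0\neq0$. Then $\tilde y(0)\ne0$, and \eqref{e:ode} gives the required error
bound everywhere. In (ii) we have $|\tilde y(0)|\ge1/8$ by Theorem \ref{t:main}(iii). Since
$|W(0)|=1/4$, the error bound holds as long as $|\tilde y|\ge1/16$.

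In both cases \eqref{e:polar} shows that $|\tilde y(s)|\ge1/8$ for all large $s$. The
argument of $\tilde y(s_{3n})$ tends to infinity with increments at most $5/16$. So for each
large $n$ there is $n'>n$ for which the two arguments differ by an amount in $[\pi/2,\pi]$.
This proves \eqref{e:osc}.

In (i) we also have $d(x^k,\xbar)\ge|z^k|\ge r/8$ for large $k$. Under $\Tbar$ the increments
of the argument are at least $h'/4$, so the residuals stay away from zero. In particular no
point outside the plane is fixed, and $x^*$ is the only fixed point.

Part (iii). Take $Z=\Rbb$ and $\varepsilon=0$. Choose increasing positive integers $N_i$ with
$\rho_n\le4^{-i}$ for $n\ge N_i$. Let $\psi:\Rbb\to[0,1]$ be smooth, zero on $[-2,2]$ and
equal to $1$ outside $[-3,3]$. Put
\[
 W(y)=-\frac y{1+y^2}\sum_{i\ge2}c_i\,\psi(2^iy).
\]
If the numbers $c_i>0$ decrease fast enough, then $W$ is smooth and confining, $yW(y)<0$ for
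$y\ne0$, and $|W(y)|\le2^{-i}/N_{i+1}$ for $|y|\le2^{1-i}$.

Every solution of $y'=W(y)$ tends to $0$. So the set $\Omega$ of cluster points of an orbit
of $\Tbar$ lies in the plane. It is compact and $\Tbar(\Omega)=\Omega$, whence
$\Omega=\{x^*\}$. Now let $z^0\ne0$. For all large $i$, the solution needs time at least
$N_{i+1}$ to pass from $|y|=2^{1-i}$ to $|y|=2^{-i}$. Therefore
$d(\Tbar^nx^0,x^*)\ge r2^{-i}\ge\rho_n$ for $N_i\le n<N_{i+1}$ and large $i$.

Part (iv). Let $A$ be a hyperbolic automorphism of the torus $\mathbb T^2$, which has
positive topological entropy \cite{KH}. Let $\mathcal M\supset\mathbb T^2$ be its mapping
torus, with suspension flow $\Phi^s$. Embed $\mathcal M$ smoothly in the open unit ball of
$Z=\Rbb^7$, extend the generator of the flow to a confining field, and take $\varepsilon=0$.
For $y\in\mathbb T^2$, Theorem \ref{t:main}(ii) and (iii) show that the $Z$-component of
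$\Tbar^n(0,ry)$ is $r\Phi^{\sigma_n(y)}(y)$, where $\sigma_0=0$ and
$h'\le\sigma_{n+1}-\sigma_n\le1/4$.

Fix $\epsilon_1>0$. Suppose that the orbits of $(0,ry)$ and $(0,r\hat y)$ stay
$\epsilon_2$-close for $n\le\lceil N/h'\rceil$. The projection $\mathcal M\to\Rbb/\mathbb Z$
is uniformly continuous, so for small $\epsilon_2$ the difference
$\sigma_n(y)-\sigma_n(\hat y)$ is within $1/8$ of an integer. It starts at $0$ and changes by
at most $1/4$ at each step, so that integer is always $0$. For each $i\in\{0,\dots,N\}$ choose
$n\le\lceil N/h'\rceil$ with $\sigma_n(y)\in[i,i+\frac14]$. The map $(y,s)\mapsto\Phi^s(y)$
embeds $\mathbb T^2\times[-\frac18,\frac38]$ with uniformly continuous inverse. Hence $A^iy$
and $A^i\hat y$ are $\epsilon_1$-close, provided $\epsilon_2$ is small in terms of
$\epsilon_1$, independently of $N$.

Thus a set that is $\epsilon_1$-separated by $N$ iterations of $A$ yields a set of the same
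size that is $\epsilon_2$-separated by $\lceil N/h'\rceil$ iterations of $\Tbar$. So
$h_{\rm top}(\Tbar)\ge h'\,h_{\rm top}(A)>0$.

Part (v). We use a smooth version of Kakutani's fixed point free mapping \cite{Kak}. Take
$Z=\ell^2$ and $\varepsilon=0$, and let $U$ be the right shift. Choose smooth functions
$\psi_1,\psi_2$ with $\psi_1(0)=1$, $\psi_1=0$ on $[\frac12,\infty)$, $\psi_2=1$ on
$[0,\frac12]$ and $\psi_2=0$ on $[1,\infty)$. Let
\[
 W(y)=c_0\,\frac{\psi_1(|y|^2)\mathbf e_1+\psi_2(|y|^2)Uy-y}{1+|y|^2},
\]
with $c_0>0$ so small that $W$ is $1$-Lipschitz. This field is confining and has no zero.
Indeed, at a zero with $\psi_1(|y|^2)\ne0$, all coordinates of $y$ would equal
$\psi_1(|y|^2)$, which is impossible in $\ell^2$. At a zero with $\psi_1(|y|^2)=0$ we would
have $y=\psi_2(|y|^2)Uy$, so $y=0$, contradicting $\psi_1(0)=1$.

Put $y_n=y(s_{3n})$ and $h_n=s_{3n+3}-s_{3n}\le1/4$. By Gronwall's inequality,
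\[
 |y_{n+1}-y_n-h_nW(y_n)|\le(e^{h_n}-1-h_n)|W(y_n)|\le\tfrac12h_n|W(y_n)| .
\]
If $y_n\to y_*$, then $\ip{y_{n+1}-y_n}{W(y_*)}\ge\frac14h_n|W(y_*)|^2$ for large $n$. This
contradicts $\sum h_n=\infty$ and $W(y_*)\neq0$. So $(x^{3n})$ never converges, which proves
both claims.
\end{proof}

\section{Applications}\label{s:app}
In this section $\beta=1/28$, so that $K$ is an absolute constant.

\subsection{Constant Parameters}
Consider the cyclic mapping for three data points with a common parameter
$\tau\in(0,1/2]$, as in \cite[Algorithm 1]{LM}. Theorem \ref{t:upper}(ii),
Lemma \ref{l:bal} and Corollary \ref{c:main}(i) give
\begin{equation}\label{e:sharp}
 \frac K{8\sqrt3}\,(2-c)\ \le\ \sup\ \limsup_{n,n'\to\infty}\frac{d(\Tbar^nx,\Tbar^{n'}x)}D
 \ \le\ \frac52\,(2-c).
\end{equation}
The supremum is over all $2$-uniformly convex spaces with constant $c$, all triples with
$D>0$ and all initial points. Neither bound depends on $\tau$, so shorter steps do not help.

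The example also bears on the calculus of $\alpha$-firmly nonexpansive mappings. By
\cite[Proposition 4.14]{LM}, in a boundedly compact space the prox mapping of
$\frac12d(\cdot,a_j)^2$ is $\alpha$-firmly nonexpansive with no violation once
$\lambda\ge(2-c)/c$. For fixed $\tau$ this holds when $c$ is close to $2$. Yet in
Corollary \ref{c:main}(i), orbits that start arbitrarily near the unique fixed point $x^*$
end up at distance at least $r/8$ from it. So $d(\Tbar x,x^*)\le d(x,x^*)$ fails in every
neighborhood of $x^*$. Some hypothesis on compositions, such as \cite[Assumption 3.1]{LM}, is
therefore needed even for squared distances.

Three is the least number of data points for which the residuals can stay away from zero.
For $m=2$ the usual alternating minimization argument applies (compare \cite{Banert}). Put
$\lambda_j=\bar\tau_j/(1-\bar\tau_j)$ and
\[
 \Psi(y,x)=\lambda_1d(y,a_1)^2+d(y,x)^2+\lambda_2d(x,a_2)^2 .
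\]
Then $T_1x$ minimizes $\Psi(\cdot,x)$ and $T_2y$ minimizes $\Psi(y,\cdot)$. By \eqref{e:var},
each sweep lowers $\Psi$ by at least $\frac c2d(x,\Tbar x)^2$. Hence the residuals are square
summable.

\subsection{Vanishing Parameters and Inductive Means}
The cyclic proximal point algorithm of \cite{Bacak} for \eqref{e:mean} is a sweep schedule
with $\tau_k\to0$. By Theorem \ref{t:upper}(iii) it locates the mean to within
$\frac52(2-c)D$ in any $2$-uniformly convex space. If the parameters are at most $1/2$,
Corollary \ref{c:main}(i) shows that the error can remain of this order and that the
iterates need not converge at all.

Inductive means start at a data point and use $\tau_k=1/(k+2)$. Their weights are
\[
 \omega^k=\frac1{k+1}\Big(\omega^0+\sum_{i<k}\mathbf e_{j_i}\Big).
\]
For the cyclic order of \cite{LimPal} all weights are at least $1/9$. These means therefore
diverge in the compact smooth space of Corollary \ref{c:main}(ii). For independent uniform
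indices, as in \cite{Sturm}, the weights tend to $1/3$ almost surely. These means diverge
almost surely in the space of Corollary \ref{c:main}(v).

\section{Conclusion and Open Problems}
For Fr\'echet means, $2$-uniform convexity with constant $c$ controls cyclic proximal
splitting down to distances of order $(2-c)D$ and no further. Convergence of the iterates is
guaranteed by the constant alone exactly when $c=2$. For $c<2$, a theorem like
\cite[Theorem 3.3]{LM} needs additional hypotheses on the mapping or on the space, already
for three data points.

We have not determined the best constant in \eqref{e:sharp}. Our divergent examples have
dimension four, and we do not know whether dimension two or three suffices when $c$ is close
to $2$. Finally, the Hessians of the squared tangent norms in our smooth examples are very
large in a thin set of directions. It would be useful to know which joint bounds on uniform
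convexity and uniform smoothness restore convergence.

\end{document}
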